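\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Ex}{\mathop{\mathbb{E}}\nolimits}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\diag}{\mathop{\mathrm{diag}}\nolimits}
\newcommand{\dg}{\mathop{\mathrm{dg}}\nolimits}
\newcommand{\off}{\mathop{\mathrm{off}}\nolimits}
\newcommand{\tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\what}{\widehat}

\begin{document}

\title{The Fixed-Point Algorithm for $M$-Estimation of Scatter\\ Finds Independent Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fixed-point algorithm for $M$-estimators of scatter, as implemented by D\"umbgen, Nordhausen and Schuhmacher, updates a square root $B_k$ of the scatter matrix. We ask what becomes of this square root. For Tyler's functional and the $t$ functionals it always converges, up to signs and ties. In a large nonparametric class of independent component models its limit is the mixing matrix, for almost every starting point. No moments are needed, and the sources may be identically distributed, in which case no pair of scatter matrices can separate them. The reason is a spectral gap of the Hessian of the target functional. For a sample of size $n$, an order of $\log n$ iterations gives a consistent estimator. With Tyler's functional and identically distributed sources it is $\sqrt{n}$-consistent.
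\end{abstract}

\section{Introduction}

Independent component analysis (ICA) is one of the main reasons for computing robust scatter matrices. One scatter matrix determines the mixing matrix up to a rotation, and a second one is used to find the rotation; see Cardoso~\cite{Ca89}, Oja et al.~\cite{OSE}, Tyler et al.~\cite{ICS} and, more recently, Heinonen and Virta~\cite{HV}. This requires the sources to have distinct generalized kurtoses. For identically distributed sources all admissible scatter functionals are proportional, and the method fails whichever of them are chosen. The genericity condition of Mesters and Zwiernik~\cite{MZ} for reflectionally invariant tensors excludes this case, too.

The scatter matrices are usually computed by the fixed-point algorithm of Tyler~\cite{Ty} and Kent and Tyler~\cite{KT}. D\"umbgen et al.~\cite{DNS} write its iterates as $\Sigma_k = B_k^{}B_k^\top$ and update $B_k$ by a spectral decomposition, in place of the customary Cholesky factorization. This choice has no effect on $\Sigma_k$. Much is known by now about the convergence of $\Sigma_k$, see Franks and Moitra~\cite{FM}, Lau and Ramachandran~\cite{LR} and Holmes~\cite{Ho}, but the factor $B_k$ seems not to have been studied. In every step it is rotated by the eigenvectors of a matrix which tends to the identity, so it is not obvious that it settles down at all. We show that it does, and that it supplies the missing rotation. Thus the computation of a single scatter matrix solves ICA problems which are out of reach for any pair of them.

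Two earlier ideas are close to our arguments. Cardoso~\cite{Ca90} separates sources with eigenmatrices of the fourth cumulant tensor, and the Hessian of the target functional is a weighted relative of that tensor. Its weights remove the need for moments, but they also destroy the product structure which makes cumulants easy to analyze. We deal with this by writing the weights as a mixture of Gaussian dampings. A single such damping was used for heavy-tailed ICA by Anderson et al.~\cite{AGNR}, whose algorithm needs moments of order greater than one unless the mixing matrix is orthogonal. Both of these methods were designed for ICA and allow for identically distributed sources. Our subject is the unmodified fixed-point algorithm.

Section~\ref{sec:setting} describes the algorithm and the source models. Section~\ref{sec:hessian} contains the main analytical result: For a large class of independent sources, every eigenvalue of the Hessian belonging to a rescaling of the sources is smaller than every eigenvalue belonging to a mixing of them. In Section~\ref{sec:limit} we show that the factors converge, identify the limit and treat samples. Section~\ref{sec:examples} gives explicit examples and points out limitations. All proofs are collected in Section~\ref{sec:proofs}.

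\paragraph{Some Notation.}
The dimension $q \ge 2$ is fixed, $e_1,\ldots,e_q$ is the standard basis of $\R^q$, and $1_q := \sum_j e_j$. Matrices carry the Frobenius inner product and norm, and linear operators on matrices carry the induced norm. We write $\dg(A)$ for the diagonal part of a square matrix $A$, and $\off(A) := A - \dg(A)$. If $X \sim Q$ and $B$ is nonsingular, then $Q_B := \LL(B^{-1}X)$.

\section{The algorithm and the source models}
\label{sec:setting}

\subsection{The $M$-functionals}

We fix $\nu \ge 0$. Let $Q$ be a distribution on $\R^q$ with $Q(\mathbb{V}) < (\nu + \dim \mathbb{V})/(\nu+q)$ for all proper linear subspaces $\mathbb{V}$. In case of $\nu = 0$ and $\mathbb{V} = \{0\}$ this is to be read as $Q(\{0\}) = 0$. For symmetric, positive definite $\Sigma$ let
\[
	F(\Sigma) \ := \ \int \frac{\nu+q}{\nu + x^\top\Sigma^{-1}x} \, xx^\top \, Q(dx) ,
	\qquad \Psi(Q) \ := \ F(I_q) .
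\]
The $M$-functional $\bSigma(Q)$ is the fixed point of $F$. For $\nu > 0$ it is unique and corresponds to the multivariate $t$ likelihood. For $\nu = 0$ it is Tyler's functional and is unique up to a positive factor. Let $\W$ be the space of all symmetric $q\times q$ matrices if $\nu > 0$, and of those with trace zero if $\nu = 0$.

\paragraph{Algorithm FP (\cite{DNS}, Section~4.1).}
Start from $\Sigma_0 = B_0^{}B_0^\top$ with nonsingular $B_0$. Given $B_k$, write
\[
	\Psi(Q_{B_k}) \ = \ U_k^{} \diag(\phi_k) U_k^\top
\]
with $U_k$ orthogonal and $\phi_{k,1} \ge \cdots \ge \phi_{k,q} > 0$, and set
\[
	B_{k+1} \ := \ B_k U_k \diag(\phi_k)^{1/2} .
\]
The matrices $\Sigma_k := B_k^{}B_k^\top$ satisfy $\Sigma_{k+1} = F(\Sigma_k)$ and converge to a fixed point of $F$, whatever the starting point (\cite{DNS}, Theorem~8).

\subsection{Source models}

By a \emph{source model} we mean a distribution $Q = \LL(\Omega S)$, where $\Omega$ is a nonsingular mixing matrix, and $S \in \R^q$ has a Lebesgue density which is invariant under sign changes of single coordinates. This covers independent sources with symmetric densities. It also covers independent sources with arbitrary densities and an unknown center, because one may replace the distribution $P$ of the data by
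\[
	P \ominus P \ := \ \LL(X' - X'') \quad\text{with independent} \ X', X'' \sim P ,
\]
as in D\"umbgen~\cite{Du}. Then each $S_j$ is the difference of two independent copies of a source.

By sign symmetry, $\bSigma(\LL(S))$ is diagonal. We rescale the $S_j$ and the columns of $\Omega$ such that $\Psi(\LL(S)) = I_q$. The error with which a nonsingular matrix $B = [b_1,\ldots,b_q]$ reproduces the $j$-th column of $\Omega$ is measured by
\[
	\Delta_j(B) \ := \ \min_{1 \le i \le q} \, \sin \angle (\Omega^{-1} b_i, e_j) .
\]
Our main class of source models is the following one.

\paragraph{Condition C.}
The variables $S_1,\ldots,S_q$ are independent, and $S_j$ has a density proportional to $\exp(-\rho_j(x^2)/2)$. Here $\rho_j$ is continuously differentiable on $(0,\infty)$, its derivative $\rho_j'$ is positive and nonincreasing, and $\psi_j(s) := s\rho_j'(s)$ is nondecreasing.

\medskip
These are the monotonicity conditions commonly imposed on the loss function of an $M$-estimator, see Setting~1 in \cite{DNS}. Here they concern the true densities, which are unknown and unrelated to $\nu$. Examples are the Gaussian and logistic densities, all Student densities, and densities proportional to $\exp(-|x|^p)$ with $0 < p \le 2$. For $Q = P \ominus P$, Condition~C holds for any combination of exponential, Gumbel, Cauchy and Gaussian sources, since the differences are Laplace, logistic, Cauchy and Gaussian, respectively.

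\section{Analytical properties of the Hessian}
\label{sec:hessian}

For a distribution with $\Psi(Q) = I_q$, the derivative of $F$ at $I_q$ is the self-adjoint, positive semidefinite operator
\begin{equation}
\label{eq:T}
	TA \ := \ \int \frac{\nu+q}{(\nu + \|x\|^2)^2} \, x^\top A x \, xx^\top \, Q(dx) .
\end{equation}
It maps $\W$ into itself. Moreover, $\Id - T$ is the Hessian of the target functional and is positive definite on $\W$; see \cite{DPS} or Theorem~2 and Remark~5 in \cite{DNS}. Hence the largest eigenvalue $\lambda_*$ of $T$ on $\W$ is less than $1$.

In a source model we apply this to $\LL(S)$. With the matrix $M$ given by
\[
	M_{j\ell} \ := \ (\nu+q) \Ex \frac{S_j^2 S_\ell^2}{(\nu + \|S\|^2)^2} ,
\]
sign symmetry yields
\[
	T \diag(v) \ = \ \diag(Mv) , \qquad
	T (e_j^{}e_\ell^\top + e_\ell^{}e_j^\top) \ = \ 2M_{j\ell} \, (e_j^{}e_\ell^\top + e_\ell^{}e_j^\top)
	\quad (j \ne \ell) .
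\]
Thus the largest eigenvalue of $T$ on off-diagonal matrices is
\[
	\tau \ := \ \max_{j \ne \ell} \, 2M_{j\ell} .
\]
For $j \ne \ell$ let $\lambda_{j\ell}$ be the largest eigenvalue of $M$ which has an eigenvector $v$ with $v_j \ne v_\ell$. If $\nu = 0$, then $M1_q = 1_q$ and this eigenvalue is simple. Hence $\diag(v) \in \W$ and $\lambda_{j\ell} \le \lambda_*$ in all cases. Since $e_j - e_\ell$ is orthogonal to the eigenspaces of all eigenvalues above $\lambda_{j\ell}$,
\begin{equation}
\label{eq:rayleigh}
	\lambda_{j\ell} \ \ge \ (e_j - e_\ell)^\top M (e_j - e_\ell)/2 .
\end{equation}
We call source $j$ \emph{separated} if
\[
	\lambda_j \ := \ \min_{\ell \ne j} \lambda_{j\ell} \ > \ \tau .
\]

\begin{Theorem}
\label{thm:gap}
Under Condition~C there exists a number $\tau_o$ such that
\[
	\lambda_{\min}(M) \ \ge \ \tau_o \ \ge \ \tau .
\]
Every non-Gaussian source $S_j$ satisfies $\lambda_j > \tau_o$ and is therefore separated. If at most one source is Gaussian, then $\tau_o > \tau$.
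\end{Theorem}

With at most one Gaussian source, the eigenmatrices for the $q$ smallest eigenvalues of the Hessian ($q-1$ if $\nu = 0$) thus span precisely the diagonal matrices in $\W$. This is true for every $q$ and $\nu$, however much the tails of the sources differ. Here are two further situations in which sources are separated.

\begin{Lemma}
\label{lem:more}
Consider any source model.

\noindent
\textbf{(a)} If $S$ is exchangeable and $M_{11} > 3M_{12}$, then all sources are separated. If in addition $\nu = 0$, then $\lambda_j = \lambda_*$ for all $j$. The inequality $M_{11} > 3M_{12}$ holds whenever $S_j = V_j^{1/2} Z_j$, where $Z$ is standard Gaussian and $V \in (0,\infty)^q$ is exchangeable, independent of $Z$ and not almost surely a multiple of $1_q$.

\noindent
\textbf{(b)} If $\nu > 0$ and the $j$-th entry of the Perron vector of $M$ differs from all other entries, then $\lambda_j = \lambda_* > \tau$.
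\end{Lemma}

Part~(a) applies, for instance, to $P \ominus P$ if the sources are independent copies of a non-Gaussian stable variable with any index and skewness. Part~(b) resembles the classical assumption of distinct kurtoses and places no restriction on the tails.

\section{The limit of the factors}
\label{sec:limit}

\subsection{Arbitrary distributions}

Algorithm~FP determines the columns of $B_{k+1}$ only up to signs, and up to rotations among columns with equal $\phi_{k,j}$. These ambiguities are the only obstacles to convergence.

\begin{Theorem}
\label{thm:convergence}
Let $Q$ be any distribution as in Section~2.1, discrete or not, and let $\Sigma_0$ be arbitrary. There exists a partition of $\{1,\ldots,q\}$ such that, for all sufficiently large $k$, $\phi_{k,j} = \phi_{k,\ell}$ if, and only if, $j$ and $\ell$ belong to the same block. With $b_{k,j}$ denoting the $j$-th column of $B_k$, the limit
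\[
	\lim_{k\to\infty} \sum_{j \in J} b_{k,j}^{} b_{k,j}^\top
\]
exists for each block $J$. In particular, if $\phi_k$ has distinct entries for infinitely many $k$, then $B_k$ converges up to the signs of its columns.
\end{Theorem}

\subsection{Source models}

\begin{Theorem}
\label{thm:limit}
In any source model the following is true for Lebesgue-almost every $\Sigma_0$.

\noindent
\textbf{(a)} For each separated source $j$ and each $\beta > \tau/\lambda_j$,
\[
	\Delta_j(B_k) \ = \ O(\beta^k) \quad\text{as} \ k \to \infty .
\]
\textbf{(b)} If $\nu = 0$, $S$ is exchangeable and $M_{11} < 3M_{12}$, then $\liminf_{k} \max_j \Delta_j(B_k) > 0$.
\end{Theorem}

By part~(b), the constant $3$ in Lemma~\ref{lem:more}(a) is sharp. Theorems~\ref{thm:gap} and \ref{thm:limit} together answer our question:

\begin{Corollary}
\label{cor:main}
Suppose that Condition~C holds. For almost every $\Sigma_0$, $\Delta_j(B_k)$ tends to zero geometrically for each non-Gaussian source $j$. If at most one source is Gaussian, then $B_k \to \Omega$ up to the order and signs of the columns and, in case of $\nu = 0$, a positive scalar.
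\end{Corollary}

For identically distributed sources it is the starting point which breaks the symmetry between them. Some starting points have to be excluded in any case, for instance $\bSigma(Q)$ itself.

\subsection{Samples}

Let $\what{Q}$ be the empirical distribution of $n$ independent observations from a source model $Q$. Alternatively, if $Q = P \ominus P$, let
\[
	\what{Q} \ := \ \binom{n}{2}^{-1} \sum_{1 \le i < i' \le n} \delta_{X_i - X_{i'}}
\]
with independent $X_1,\ldots,X_n \sim P$. Let $\what{B}_k$ be the factors which Algorithm~FP produces for $\what{Q}$.

\begin{Theorem}
\label{thm:sample}
Let source $j$ be separated, let $\tau/\lambda_j < \beta < 1$, and let $(k_n)_n$ be positive integers with $k_n (\lambda_*/\lambda_j)^{k_n} = o(\sqrt{n})$. Then
\[
	\max_{1 \le k \le k_n} \,
	\frac{\Delta_j(\what{B}_k)}{\beta^k + n^{-1/2} (\lambda_*/\lambda_j)^k} \ = \ O_p(1)
\]
in either of the following cases:

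\noindent
\textbf{(a)} The starting point $\Sigma_0$ is fixed and lies outside a Lebesgue null set depending only on $Q$ and $\nu$.

\noindent
\textbf{(b)} The starting point is $\int xx^\top \, \what{Q}(dx)$, the default in \cite{DNS}. Moreover, $\nu = 0$, $M_{11} > 3M_{12}$, and the sources (before any symmetrization) are independent and identically distributed with unbounded support and finite fourth moment.
\end{Theorem}

\begin{Remark}
If $\lambda_j = \lambda_*$, then $\Delta_j(\what{B}_k) = O_p(n^{-1/2})$ uniformly in
\[
	\frac{\log n}{2\log(1/\beta)} \ \le \ k \ \le \ k_n \ = \ o(\sqrt{n}) .
\]
This applies to the estimators of Tyler~\cite{Ty} and D\"umbgen~\cite{Du} whenever the $S_j$ are identically distributed, non-Gaussian and satisfy Condition~C, because then $M_{11} - M_{12} > 2M_{12}$ by Theorem~\ref{thm:gap}. It also applies in the setting of Lemma~\ref{lem:more}(a) with $\nu = 0$, and in that of Lemma~\ref{lem:more}(b). For any other separated source we may balance the two terms in the denominator. A suitable $k$ of order $\log n$ then gives $\Delta_j(\what{B}_k) = O_p(n^{-\alpha})$ for any given
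\[
	\alpha \ < \ \frac{\log(\lambda_j/\tau)}{2\log(\lambda_*/\tau)} .
\]
\end{Remark}

\section{Examples and comparisons}
\label{sec:examples}

\paragraph{Two identically distributed sources.}
Let $q = 2$ and $\nu = 0$. With $R := |S_2/S_1|$ we have $\tau = 4 \Ex [R^2/(1+R^2)^2]$ and $\lambda_1 = \lambda_2 = 1 - \tau$. For Laplace variables, i.e.\ symmetrized exponential sources, $R$ has density $(1+r)^{-2}$. For Cauchy variables it has density $4\pi^{-2} \log(r)/(r^2-1)$. Integration gives
\[
	\begin{array}{|l|c|c|c|}
	\hline
	& \tau & \lambda_j & \tau/\lambda_j \\
	\hline
	\text{Laplace} & 2 - \pi/2 & \pi/2 - 1 & 0.752 \\
	\text{Cauchy} & 1 - 2/\pi & 2/\pi & 0.571 \\
	\hline
	\end{array}
\]

\paragraph{Light tails.}
A uniform random point in a centered square has independent coordinates. Its direction has the same distribution as the direction of a pair of independent Laplace variables, rotated by $45$ degrees. For $\nu = 0$ the algorithm sees only directions, so it finds the diagonals of the square. Hence Corollary~\ref{cor:main} cannot be extended to all non-Gaussian sources.

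\paragraph{Comparison with the partial Newton algorithm.}
Algorithm~PN of \cite{DNS} replaces $\diag(\phi_k)^{1/2}$ by a diagonal matrix obtained from a Newton step, at least for large $k$. Consequently the gradients $G_k := I_q - \Psi(Q_{B_k})$ satisfy $\|\dg(G_{k+1})\| = O(\|G_k\|^2)$. If its factors converge up to order and signs, then $U_k$ approaches the set of signed permutation matrices, so $\|\off(G_k)\| = o(\|G_k\|)$. Thus the factors of Algorithm~PN can converge only if $\|G_{k+1}\| = O(\|G_k\|^2)$. The Newton step removes just that part of the gradient which keeps the factors of Algorithm~FP aligned.

\paragraph{Limitations.}
The dimension is fixed throughout, and we make no claim about statistical efficiency. The results concern exact arithmetic. Since $\|G_k\| = O(\lambda_*^k)$ for Algorithm~FP, the working precision limits the number of iterations for which $U_k$ is meaningful.

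\section{Proofs}
\label{sec:proofs}

We shall use repeatedly that, for $s > 0$,
\begin{equation}
\label{eq:laplace}
	\frac{1}{s} \ = \ \frac{1}{2} \int_0^\infty e^{-ts/2} \, dt ,
	\qquad
	\frac{1}{s^2} \ = \ \frac{1}{4} \int_0^\infty t e^{-ts/2} \, dt .
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{thm:gap}]
The idea is to compare all sources with one fictitious Gaussian source.

\emph{Step 1: Two differential inequalities.}
For $t > 0$ let $\Ex_t$ denote expectation after reweighting with $\exp(-t\|S\|^2/2)$ and normalizing. The sources remain independent under $\Ex_t$. We claim that $y_j(t) := t \Ex_t S_j^2$ satisfies
\begin{equation}
\label{eq:y}
	0 < y_j < 1 , \qquad y_j(0+) = 0 , \qquad 0 \ \le \ t y_j'(t) \ \le \ y_j(t) - y_j(t)^2 .
\end{equation}
The last inequality is an equality if $S_j$ is Gaussian, and it is strict for all $t$ otherwise.

Put $R := S_j^2$ and $m_i := \Ex_t R^i$. Then
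\begin{equation}
\label{eq:yprime}
	t y_j' \ = \ y_j - t^2 (m_2 - m_1^2)/2 .
\end{equation}
Under $\Ex_t$ the density of $R$ is proportional to $r^{-1/2} e^{-(\rho_j(r) + tr)/2}$. For $i = 0,1$ the function $r^{i+1/2} e^{-(\rho_j(r) + tr)/2}$ vanishes at $\infty$. It also vanishes at $0$, because the density of $S_j$ is integrable and decreasing on $(0,\infty)$. Integrating its derivative yields
\[
	\Ex_t \psi_j(R) \ = \ 1 - t m_1 , \qquad \Ex_t [R \psi_j(R)] \ = \ 3m_1 - t m_2 .
\]
The first equation shows that $y_j < 1$, while $y_j(0+) = 0$ follows from dominated convergence. Since $\psi_j$ is nondecreasing, Chebyshev's association inequality gives $\Ex_t[R\psi_j(R)] \ge m_1 \Ex_t \psi_j(R)$. This means that $t(m_2 - m_1^2) \le 2m_1$, so $y_j' \ge 0$. Since $\psi_j(r)/r$ is nonincreasing, the same inequality for the size-biased distribution of $R$ gives $m_1 \Ex_t[R\psi_j(R)] \le m_2 \Ex_t \psi_j(R)$, with equality precisely if $\rho_j'$ is constant. This means that $m_2 \ge 3m_1^2$, a familiar property of such densities (cf.\ \cite{PKM}). By \eqref{eq:yprime} it is the last inequality in \eqref{eq:y}.

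\emph{Step 2: A representation of $M$.}
Define
\[
	z(t) := \Ex e^{-t(\nu + \|S\|^2)/2} , \qquad
	h(t) := - \frac{t z'(t)}{z(t)} = \frac{1}{2} \Bigl( \nu t + \sum_{j=1}^q y_j(t) \Bigr) ,
\]
and the measure $\Pi(dt) := (\nu+q) z(t) \, dt/(2t)$ on $(0,\infty)$. By \eqref{eq:y}, $h$ is positive and nondecreasing with $h(0+) = 0$. In particular, $z(t) = O(t^{-h(1)})$ as $t \to \infty$. The measure $h \, d\Pi$ is finite. From \eqref{eq:laplace}, \eqref{eq:yprime} and $\Psi(\LL(S)) = I_q$ we obtain
\begin{equation}
\label{eq:M}
	\int y_j \, d\Pi \ = \ 1 , \qquad
	M_{j\ell} \ = \ \frac{1}{2} \int y_j y_\ell \, d\Pi + 1_{[j = \ell]} \, d_j ,
\end{equation}
where
\begin{equation}
\label{eq:d}
	d_j \ := \ \int (y_j - t y_j') \, d\Pi \ = \ 1 - \int y_j h \, d\Pi .
\end{equation}
The last step is an integration by parts, in which $y_j z$ vanishes at $0$ and $\infty$.

\emph{Step 3: The Gaussian comparison.}
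Let $g(t) := t/(a+t)$. The integral $\int g \, d\Pi$ is finite and continuous in $a > 0$. It tends to $\infty$ as $a \to 0$ and to $0$ as $a \to \infty$. We choose $a$ such that $\int g \, d\Pi = 1$. Since $g - tg' = g^2$, the calculation in \eqref{eq:d} gives
\[
	\tau_o \ := \ \int g^2 \, d\Pi \ = \ 1 - \int g h \, d\Pi .
\]
The difference $g - y_j$ has $\Pi$-integral zero. It has the same sign as $t/y_j(t) - a - t$, and the derivative of the latter function is $(y_j - ty_j')/y_j^2 - 1$. If $S_j$ is Gaussian, this derivative vanishes, so $y_j = g$. Otherwise it is strictly positive, so there is a point $t_j > 0$ with $g < y_j$ on $(0,t_j)$ and $g > y_j$ on $(t_j,\infty)$. Now let $w$ be any of the functions $y_1,\ldots,y_q,g,h$, all of which are continuous, nondecreasing and nonconstant. The usual single-crossing argument \cite{KN} shows that
\[
	\int w \, (g - y_j) \, d\Pi \ = \ \int (w - w(t_j)) (g - y_j) \, d\Pi \ > \ 0
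\]
for non-Gaussian $S_j$. Taking $w = h$ we find that $d_j \ge \tau_o$, with strict inequality unless $S_j$ is Gaussian. Moreover, for $j \ne \ell$,
\[
	2M_{j\ell} \ = \ \int y_j y_\ell \, d\Pi \ \le \ \int g y_\ell \, d\Pi \ \le \ \int g^2 \, d\Pi \ = \ \tau_o ,
\]
and $2M_{j\ell} < \tau_o$ unless both sources are Gaussian. By \eqref{eq:M}, $M - \diag(d_1,\ldots,d_q)$ is a Gram matrix. Hence $\lambda_{\min}(M) \ge \tau_o$, and \eqref{eq:rayleigh} gives $\lambda_{j\ell} \ge (d_j + d_\ell)/2 > \tau_o$ whenever $S_j$ is not Gaussian.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:more}]
In part~(a), $\tau = 2M_{12}$, and $M$ acts on $1_q^\perp$ as multiplication by $M_{11} - M_{12}$. This proves the first two claims. For a scale mixture we condition on $V$ and use \eqref{eq:laplace}. With $D_j := V_j/(1 + tV_j)$ this gives
\[
	M_{11} + M_{22} - 6M_{12}
	\ = \ \frac{3(\nu+q)}{4} \int_0^\infty t e^{-\nu t/2} \,
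		\Ex \Bigl[ (D_1 - D_2)^2 \prod_{j=1}^q (1 + tV_j)^{-1/2} \Bigr] dt \ > \ 0 .
\]
For part~(b), note that $M_{i i} + M_{\ell\ell} > 2M_{i\ell}$ for $i \ne \ell$, because $S_i^2 \ne S_\ell^2$ almost surely. So the Rayleigh quotient of $e_i + e_\ell$ exceeds $2M_{i\ell}$. Hence the Perron root of $M$ exceeds $\tau$ and equals $\lambda_*$.
\end{proof}

\paragraph{Local coordinates.}
Algorithm~FP is linearly equivariant. We may thus assume that $\Psi(Q) = I_q$, and that $\Omega = I_q$ in a source model. For positive definite $\Sigma$ let $[\Sigma] := \Sigma$ if $\nu > 0$, and $[\Sigma] := q\Sigma/\tr(\Sigma)$ if $\nu = 0$. On the convex set $\mathcal{U}$ of all $E \in \W$ with $I_q + E$ positive definite we define
\[
	f(E) \ := \ [F(I_q + E)] - I_q , \qquad
	N(E) \ := \ (f(E) - E)(I_q + E)^{-1} .
\]
Every positive definite matrix has a complex neighborhood on which the integrand of $F$ is holomorphic in $\Sigma$ and bounded uniformly in $x \ne 0$. Hence $f$ and $N$ are real analytic. They vanish at $0$, and $f'(0) = T$, $N'(0) = T - \Id$ on $\W$. The matrices $E_k := [\Sigma_k] - I_q$ satisfy $E_{k+1} = f(E_k)$ and tend to $0$. Finally,
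\[
	\Sigma_{k+1}^{} \Sigma_k^{-1} \ = \ B_{k+1}^{} \diag(\phi_k) B_{k+1}^{-1} ,
\]
so the columns of $B_{k+1}$ are eigenvectors of $N(E_k)$.

It is well known that an algorithm of EM type approaches its limit along a leading eigenvector of its linearization, see for instance \cite{MR}. This is not enough here. The leading eigenmatrix may have multiple eigenvalues, and then the eigenvectors of $N(E_k)$ are decided by smaller, possibly nonlinear terms. The next lemma controls all terms.

\begin{Lemma}
\label{lem:expansion}
Let $f$ be a real analytic map near $0$ in a Euclidean space, such that $f(0) = 0$ and $T = f'(0)$ is self-adjoint with all eigenvalues in $(0,1)$. There exists a ball $D$ around $0$ with $f(D) \subset D$ such that the following is true for any real analytic function $\gamma$ near $0$.

\noindent
\textbf{(i)} For each $x \in D$, the sign of $\gamma(f^k(x))$ in $\{-1,0,1\}$ is constant for large $k$.

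\noindent
\textbf{(ii)} If $Tv = \lambda v$ and $\gamma'(0) v \ne 0$, then $\liminf_k \lambda^{-k} |\gamma(f^k(x))| > 0$ for almost all $x \in D$.
\end{Lemma}

\begin{proof}[\bf Proof]
Choose coordinates with $T = \diag(\mu_1,\ldots,\mu_d)$, and call $\prod_i \mu_i^{\alpha_i}$ the weight of the monomial $\prod_i z_i^{\alpha_i}$. Only finitely many monomials have weight above a given positive number. The Poincar\'e--Dulac theorem for attracting germs (\cite{Ab}, Section~5) provides a local biholomorphism $\chi$ with $\chi(0) = 0$, $\chi'(0) = \Id$ and
\[
	\chi \circ f \circ \chi^{-1} \ = \ T \circ K .
\]
Here the $i$-th component of $K$ is $z_i$ plus a linear combination of monomials of weight $\mu_i$ and degree at least two. Let $D$ be a ball within the domain of this identity on which $f$ is a contraction.

The maps $K$ and $T$ commute. On the finite-dimensional space spanned by the monomials of a given weight, the operator $p \mapsto p \circ K - p$ raises the lowest degree and is therefore nilpotent. By the binomial formula, $p(K^k(z))$ is a polynomial in $k$ for each such $p$. Let $\gamma_\omega$ consist of the terms of weight $\omega$ in the Taylor series of $\gamma \circ \chi^{-1}$. Then for $x \in D$ and large $k$,
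\[
	\gamma(f^k(x)) \ = \ \sum_\omega \omega^k p_\omega(k)
	\quad\text{with polynomials} \ \ p_\omega(k) := \gamma_\omega \bigl( K^k(\chi(x)) \bigr) .
\]
If all $p_\omega$ vanish identically, then $\gamma(f^k(x)) = 0$ for large $k$. Otherwise let $\omega_o$ be the largest weight with $p_{\omega_o} \not\equiv 0$, and choose an integer $r$ with $(\max_i \mu_i)^r < \omega_o$. Up to a remainder $O(\|z\|^r)$, the function $\gamma \circ \chi^{-1}$ is a finite sum of polynomials $\gamma_\omega$. At $z = T^k K^k(\chi(x))$ this remainder is $o(\omega_o^k)$. Thus
\[
	\gamma(f^k(x)) \ = \ \omega_o^k \bigl( p_{\omega_o}(k) + o(1) \bigr) ,
\]
which proves (i). In case~(ii), the analytic function $\gamma_\lambda \circ \chi$ has the nonzero derivative $\gamma'(0)v$ at $0$ in direction $v$. Hence $p_\lambda(0) = \gamma_\lambda(\chi(x)) \ne 0$ for almost all $x \in D$, and then $\omega_o \ge \lambda$.
\end{proof}

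\begin{proof}[\bf Proof of Theorem~\ref{thm:convergence}]
Let $\mathbb{L}$ be the linear span of the matrices $xx^\top$ with $x$ in the support of $Q$. It contains all values of $F$, including $I_q$. Hence $f$ takes its values in $\W \cap \mathbb{L}$. By \eqref{eq:T}, $\langle A, TA\rangle = 0$ implies that $A \perp \mathbb{L}$. Thus Lemma~\ref{lem:expansion} applies to the restriction of $f$ to $\W \cap \mathbb{L}$, and $E_k \in D$ for large $k$.

The symmetric matrix $A_k := \Sigma_k^{-1/2} F(\Sigma_k) \Sigma_k^{-1/2}$ is an analytic function of $E_k$. By Lemma~\ref{lem:expansion}(i), each polynomial in the entries of $A_k$ has eventually constant sign. So any semialgebraic set of matrices contains either all but finitely many $A_k$ or only finitely many. In particular, the multiplicities of the ordered eigenvalues of $A_k$ are eventually constant, which defines the partition.

Let $s(A_k)$ be an entry of the spectral projection $P_{k,J}$ of $A_k$ for a block $J$. On the matrices with the given multiplicities, the function $s$ is bounded, and it is semialgebraic by the Tarski--Seidenberg theorem \cite{BCR}. For each real $c$, the inequality $s(A_k) > c$ is therefore eventually true or eventually false. Hence $P_{k,J}$ converges.

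Finally, $B_{k+1} = \Sigma_k^{1/2} W_k \diag(\phi_k)^{1/2}$, where $W_k := \Sigma_k^{-1/2} B_k U_k$ is orthogonal and $A_k = W_k^{} \diag(\phi_k) W_k^\top$. Consequently, for any $i \in J$ and large $k$,
\[
	\sum_{j \in J} b_{k+1,j}^{} b_{k+1,j}^\top \ = \ \phi_{k,i} \, \Sigma_k^{1/2} P_{k,J} \Sigma_k^{1/2} .
\]
The right hand side converges, because $\Sigma_k$ converges and $\phi_k \to 1_q$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:limit} and Corollary~\ref{cor:main}]
We start with an elementary bound. Suppose that $\|[BB^\top] - I_q\| \le 1/2$ and that the columns of $B$ are eigenvectors of a matrix $A$. Then
\begin{equation}
\label{eq:angle}
	\Delta_j(B) \, \min_{\ell \ne j} |A_{jj} - A_{\ell\ell}| \ \le \ \bigl( 1 + \sqrt{3q} \bigr) \|\off(A)\| .
\end{equation}
Indeed, $(BB^\top)_{jj} \ge \tr(BB^\top)/(3q)$, so some column, rescaled to a unit vector $u$, satisfies $u_j^2 \ge 1/(3q)$. If $Au = \alpha u$, then $\|(\dg(A) - \alpha I_q) u\| \le \|\off(A)\|$, whence $|A_{jj} - \alpha| \le \sqrt{3q} \, \|\off(A)\|$. So $\|(\dg(A) - A_{jj}I_q) u\|$ is at most the right hand side of \eqref{eq:angle}, and it is at least the left hand side.

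Since $Q$ has a density, $T$ is nonsingular, and Lemma~\ref{lem:expansion} applies on $\W$. Let $\gamma(E) := N(E)_{jj} - N(E)_{\ell\ell}$. If $Mv = \lambda_{j\ell} v$ and $v_j \ne v_\ell$, then
\[
	\gamma'(0) \diag(v) \ = \ (\lambda_{j\ell} - 1)(v_j - v_\ell) \ \ne \ 0 .
\]
Hence, for almost every $E_0 \in D$ there is a constant $c > 0$ such that
\begin{equation}
\label{eq:lower}
	\min_{\ell \ne j} \bigl| N(E_k)_{jj} - N(E_k)_{\ell\ell} \bigr| \ \ge \ c \lambda_j^k
	\quad\text{for all} \ j \ \text{and large} \ k .
\end{equation}
The Jacobian determinant of $f$ is analytic on the connected set $\mathcal{U}$ and nonzero at $0$, so it is nonzero almost everywhere. Thus preimages of null sets under $f$ are null sets. As every orbit enters $D$, \eqref{eq:lower} holds for almost every $\Sigma_0$.

By sign symmetry, $f$ and $N$ map diagonal matrices to diagonal matrices. Fix $\tau' \in (\tau,\lambda_j)$. Integrating the derivatives of $f$ and $N$ along the segment from $\dg(E)$ to $E$ shows that
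\begin{equation}
\label{eq:off}
	\|\off(f(E))\| \ \le \ \tau' \|\off(E)\| , \qquad \|\off(N(E))\| \ \le \ C \|\off(E)\|
\end{equation}
for all $E$ in a sufficiently small ball around $0$. Hence $\|\off(N(E_k))\| = O(\tau'^k)$. Together with \eqref{eq:angle} and \eqref{eq:lower} this proves part~(a). The corollary follows from part~(a) and Theorem~\ref{thm:gap}, because $B_k^{}B_k^\top$ converges to $I_q$, or to a positive multiple thereof if $\nu = 0$.

In part~(b), $T$ equals $\tau \, \Id$ on off-diagonal matrices and $\lambda \, \Id$ on diagonal matrices in $\W$, where $\lambda = M_{11} - M_{12} < \tau$. The inequality $\|E_{k+1}\| \le (\tau + C\|E_k\|) \|E_k\|$ shows first that $\sum_k \|E_k\| < \infty$ and then that $\|E_k\| = O(\tau^k)$. Thus $\|\dg(E_{k+1})\| \le \lambda \|\dg(E_k)\| + O(\tau^{2k})$, so $\dg(E_k)$ and $\dg(N(E_k))$ are $o(\tau^k)$. On the other hand, Lemma~\ref{lem:expansion}(ii) with $\gamma = N(\cdot)_{12}$ gives $\|\off(N(E_k))\| \ge c\tau^k$ for almost every $\Sigma_0$ and large $k$. If $\max_j \Delta_j(B_{k+1})$ tended to $0$ along a subsequence, the eigenvectors of $N(E_k)$ would approach the coordinate axes. Then $\off(N(E_k)) = o(\|N(E_k)\|)$ along this subsequence, a contradiction.
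\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sample}]
Define $\what{F}$, $\what{f}$, $\what{N}$ and $\what{E}_k$ with $\what{Q}$ in place of $Q$, still in the coordinates with $\Omega = I_q$. Locally uniformly on a complex neighborhood of the positive definite matrices, $\what{F}(\Sigma)$ is an average or a $U$-statistic with bounded kernel and mean $F(\Sigma)$. So its mean squared error is $O(1/n)$. By Fubini's theorem and Cauchy's estimates, $\what{f} - f$ and its derivative are $O_p(n^{-1/2})$, uniformly on compact subsets of $\mathcal{U}$.

Put $\tau' := \beta\lambda_j$. Let $D$ be a closed ball around $0$ of radius at most $1/4$ on which \eqref{eq:off} holds and $\|f'(E)\| \le \lambda_* + C\|E\| < 1$. In case~(a) we take $\Sigma_0$ such that \eqref{eq:lower} holds, and we fix $m$ with $E_m$ in the interior of $D$. Let $\epsilon = O_p(n^{-1/2})$ be a positive bound for $\what{f} - f$ and its derivative on a compact neighborhood of $D$ and, in case~(a), of $E_0,\ldots,E_m$. What follows holds with probability tending to one, and the constants do not depend on $n$ or $k$. In particular we may assume that $k_n \epsilon \le 1$.

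The map $\what{f}$ is a contraction of $D$, with a fixed point $\what{E} = O(\epsilon)$. Let $Y_k := \what{E}_k - \what{E}$. The maps $Y \mapsto \what{f}(\what{E} + Y) - \what{E}$ and $f$ both vanish at $0$, and their derivatives differ by $O(\epsilon)$ on $D$. Therefore, if $Y_k \in D$,
\begin{equation}
\label{eq:perturbed}
	Y_{k+1} \ = \ f(Y_k) + O(\epsilon \|Y_k\|) , \qquad
	\what{N}(\what{E}_k) \ = \ N(Y_k) + O(\epsilon \|Y_k\|) .
\end{equation}

In case~(a), $Y_m - E_m = O(\epsilon)$. For $k \ge m$, both $Y_k$ and $E_k$ stay in $D$ and decay geometrically. So the product of the numbers $1 + C(\epsilon + \|Y_k\| + \|E_k\|)$ over $m \le k \le k_n$ is bounded. By \eqref{eq:perturbed} and \eqref{eq:off},
\begin{align*}
	\|Y_{k+1}\| \ &\le \ (\lambda_* + C\|Y_k\| + C\epsilon) \|Y_k\| , \\
	\|Y_{k+1} - E_{k+1}\| \ &\le \ (\lambda_* + C\|Y_k\| + C\|E_k\|) \|Y_k - E_k\| + C\epsilon\|Y_k\| , \\
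	\|\off(Y_{k+1})\| \ &\le \ \tau' \|\off(Y_k)\| + C\epsilon\|Y_k\| .
\end{align*}
Since $\tau' < \lambda_*$, these recursions give, for $m \le k \le k_n$,
\[
	\|Y_k\| \le C\lambda_*^k , \qquad
	\|Y_k - E_k\| \le C\epsilon (k+1) \lambda_*^k , \qquad
	\|\off(Y_k)\| \le C(\tau'^k + \epsilon\lambda_*^k) .
\]
Hence $\|\off(\what{N}(\what{E}_k))\| \le C(\tau'^k + \epsilon\lambda_*^k)$. Moreover, by the assumption on $k_n$,
\[
	\|\what{N}(\what{E}_k) - N(E_k)\| \ \le \ C\epsilon(k+1)\lambda_*^k \ = \ o_p(1) \, \lambda_j^k
\]
uniformly in $m \le k \le k_n$. So for some fixed $k_o$ and all $k \in [k_o,k_n]$, the bound \eqref{eq:lower} for source $j$ holds for $\what{N}(\what{E}_k)$ with $c/2$ in place of $c$. Now \eqref{eq:angle} yields
\[
	\Delta_j(\what{B}_{k+1}) \ \le \ C \bigl( \beta^k + \epsilon (\lambda_*/\lambda_j)^k \bigr) .
\]
For the finitely many smaller indices it suffices that $\Delta_j \le 1$.

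In case~(b), $\lambda_j = \lambda_*$, and $T = \lambda_* \Id$ on diagonal matrices in $\W$. Here $Y_0 = O_p(n^{-1/2})$, and we enlarge $\epsilon$ such that $\|Y_0\| \le \epsilon$. From \eqref{eq:perturbed} and \eqref{eq:off} we now get $\|Y_k\| \le C\epsilon\lambda_*^k$ and $Y_{k+1} = TY_k + O(\epsilon^2\lambda_*^k)$, and thus
\[
	\what{N}(\what{E}_k) = (T - \Id) T^k Y_0 + O \bigl( \epsilon^2 (k+1) \lambda_*^k \bigr) , \qquad
	\|\off(\what{N}(\what{E}_k))\| \le C\epsilon (\tau'^k + \epsilon\lambda_*^k)
\]
for $0 \le k \le k_n$. Note that $\epsilon^2 k_n = o_p(n^{-1/2})$. In view of \eqref{eq:angle} it remains to show that, for $\ell \ne j$, $\sqrt{n} \, ((Y_0)_{jj} - (Y_0)_{\ell\ell})$ has a nondegenerate Gaussian limit.

We have $\what{E} = (\Id - T)^{-1} (\what{F}(I_q) - I_q) + O(\epsilon^2)$. By Hoeffding's decomposition, $\what{E}$ is asymptotically linear with a bounded influence function. If the sources have mean $\mu$ and variance $\sigma^2$, then $(\what{E}_0)_{jj} - (\what{E}_0)_{\ell\ell}$ is asymptotically linear with influence function
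\[
	x \ \mapsto \ \bigl( (x_j - \mu)^2 - (x_\ell - \mu)^2 \bigr)/\sigma^2 .
\]
This function is square integrable but not essentially bounded. Hence the influence function of $(Y_0)_{jj} - (Y_0)_{\ell\ell}$ has finite, positive variance, and the central limit theorem applies.
\end{proof}

\end{document}
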